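\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{List Encoding for Optimal Prefix-Free Machines and the Inverse Ackermann Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
An optimal prefix-free machine decodes an instantaneous code, but no algorithm finds a nearly shortest codeword for every symbol. We study list encoders. These are algorithms which, given a string $s$ of length $n$, halt with a finite list containing a codeword for $s$ of length at most $H(s)+O(1)$, where $H$ is the program-size complexity. For machines which need not be prefix-free, the least list size is known to be of order $n^2$. We show that in the prefix-free case every level of the inverse Ackermann hierarchy contributes a further factor. Let $\lambda_0=\log n$, $\lambda_1=\log\log^* n$, $\lambda_2=\log\log^{**}n$, and so on. For each fixed $r$, some optimal prefix-free machine has a list encoder of size $O(n^2\lambda_0\cdots\lambda_{r-1}\lambda_r^{\beta})$ if and only if $\beta>1$. Randomization does not change this threshold. Moreover, every list encoder prints $\omega(n^2\log n)$ candidates for all but an exponentially small fraction of the strings of length $n$. No bound on running time is imposed.
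\end{abstract}

\section{Introduction}

In algorithmic information theory (AIT), the information content of a finite binary string $s$ is measured by its \textit{program-size complexity} $H(s)$, the least length of a program for $s$ on an \textit{optimal prefix-free machine}. Chaitin~\cite{C75} described such a machine $V$ as the receiver of a noiseless channel. Its programs are the codewords of an instantaneous code, and its outputs are the symbols.

Tadaki~\cite{T10} pointed out two ways in which this code differs from those of ordinary information theory: a symbol may have many codewords, and no encoder is provided. He then studied the number and the lengths of the codewords in the set $V^{-1}(s)$. In particular, he showed that $V$ can be chosen so that $\#V^{-1}(s)$ has a recursive upper bound. His proof confines $V^{-1}(s)$ to a finite set of exponential size which is computable from $s$. Such a set is a substitute for the missing encoder, since it gives the sender a list of candidates. We ask how short this list can be. Thus we call an algorithm a \textit{list encoder} for $V$ if, on every input $s$, it halts with a list containing a codeword for $s$ of length at most $H(s)+O(1)$.

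For plain machines, whose domains need not be prefix-free, the corresponding question has been answered. Bauwens, Makhlin, Vereshchagin, and Zimand~\cite{BMVZ} proved that lists of size $O(n^2)$ suffice for strings of length $n$, and that this order cannot be improved. They used the on-line matchings of Musatov, Romashchenko, and Shen~\cite{MRS}. Teutsch~\cite{Te14} and Zimand~\cite{Z14} obtained lists of polynomial size in polynomial time. Bauwens and Zimand~\cite{BZ} obtained lists of linear size by allowing randomization and a logarithmic excess in length. We know of no earlier superquadratic lower bound for prefix-free machines.

In this paper we show that the answer for instantaneous codes has a different form. Let $\lambda_0(n),\lambda_1(n),\lambda_2(n),\dotsc$ stand for $\log n$, $\log\log^* n$, $\log\log^{**}n,\dotsc$; exact definitions are in Section~\ref{prelim}. We prove the following.
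\begin{enumerate}
\item For fixed $r\in\N$ and real $\beta$, some optimal prefix-free machine has a list encoder of size
\[
 O\bigl(n^2\lambda_0(n)\cdots\lambda_{r-1}(n)\,\lambda_r(n)^{\beta}\bigr)
\]
if and only if $\beta>1$ (Theorem~\ref{main}). When $\beta>1$, the machine can be chosen so that the list for $s$ contains all of $V^{-1}(s)$.
\item For every list encoder, all constants $K,\epsilon>0$, and all large $n$, fewer than $2^{\epsilon n}$ strings of length $n$ have a list of size at most $Kn^2\log n$ (Theorem~\ref{almostall}).
\item The threshold in (i) is the same for probabilistic encoders which halt almost surely and succeed with probability at least $1/2$ (Corollary~\ref{random}).
\end{enumerate}
For example, size $O(n^2\log n\,(\log\log^* n)^{1.01})$ is possible, whereas size $O(n^2\log n\,\log\log^* n)$ is impossible for every optimal prefix-free machine.

The additional factors come from fragmentation. A long codeword excludes all of its prefixes from later use, so the codewords of one length have to be kept close together. The encoder does not know how much room this length will need, and must prepare for about $\log n$ orders of magnitude. It turns out that all lengths between $\log n$ and $n$ can share their room at no further cost. However, the same difficulty then arises for these blocks of lengths, of which there are about $\log^* n$, and again for blocks of blocks.

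Section~\ref{prelim} fixes the notation. In Section~\ref{upper} we turn the above description into a construction. In Section~\ref{frag} we develop a method for forcing fragmentation upon an arbitrary list encoder, and in Section~\ref{size} we derive the lower bounds from it.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$. A set $S$ has $\#S$ elements. Logarithms are to the base $2$. A number is called \textit{dyadic} if it equals $2^{-j}$ for some $j\in\N$. Asymptotic notation refers to large values of the argument.

A \textit{string} is an element of $\X$, and $\abs{s}$ denotes the length of $s$. Two strings are \textit{incomparable} if neither is a prefix of the other. A set of pairwise incomparable strings is \textit{prefix-free}. The \textit{cylinder} $[p]$ consists of the infinite binary sequences which begin with $p$, and its \textit{depth} is $\abs{p}$. The uniform measure is denoted by $\mu$, so that $\mu([p])=2^{-\abs{p}}$. All integrals are taken with respect to $\mu$, and $\one_Y$ is the indicator function of $Y$. A \textit{step function} is a nonnegative function $f$ of an infinite sequence which depends on only finitely many bits. Its \textit{mass} is $\norm{f}=\int f$.

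\subsection{Algorithmic Information Theory}

We refer to \cite{C75,DH10} for the basic facts. A \textit{prefix-free machine} is a partial recursive function $V$ from strings to strings whose domain $\Dom V$ is prefix-free. Let $H_V(s)$ be the least length of an element of $V^{-1}(s)$. The machine $V$ is \textit{optimal} if $H_V(s)\le H_C(s)+O(1)$ for each prefix-free machine $C$. We fix an optimal prefix-free machine $U$ and put $H=H_U$. We also fix $c_0\in\N$ such that $H(s)\le 2\abs{s}+c_0$ for all $s$. The complexity $H(k,s)$ of a pair is defined by means of a recursive pairing function.

\begin{theorem}[Kraft--Chaitin theorem \cite{C75}]\label{KC}
There is an algorithm which receives $k_1,k_2,\dotsc\in\N$ with $\sum_i2^{-k_i}\le1$ one at a time, and answers each $k_i$ with a string of length $k_i$ incomparable with its earlier answers. Consequently, if $E\subset\X\times\N$ is recursively enumerable and $\sum_{(s,k)\in E}2^{-k}\le 1$, then there is $c_1\in\N$ such that $H(s)\le k+c_1$ for all $(s,k)\in E$.
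\hfill\IEEEQED
\end{theorem}

Following \cite{T10}, we put
\[
 S_V(k,s)=\{\,p\mid \abs{p}\le k\ \&\ V(p)=s\,\}.
\]

\begin{theorem}[{Tadaki \cite[Theorem 11]{T10}}]\label{count}
For every prefix-free machine $V$, we have $\#S_V(k,s)\le 2^{k-H(k,s)+O(1)}$.
\hfill\IEEEQED
\end{theorem}

\begin{definition}[list encoder]
Let $V$ be a prefix-free machine. Let $L$ be a total recursive function which maps each string to an explicitly given finite set of strings. We call $L$ a \textit{list encoder} for $V$ if there is $c\in\N$ such that $L(s)\cap S_V(H(s)+c,s)\ne\emptyset$ for every $s$. Its \textit{size} is the function $n\mapsto\max_{\abs{s}=n}\#L(s)$.
\hfill\IEEEQED
\end{definition}

A prefix-free machine which has a list encoder is necessarily optimal.

\subsection{The Inverse Ackermann Hierarchy}

Define $A_i\colon\N\to\N$ by $A_0(t)=2^t$ and
\[
 A_{i+1}(0)=1,\qquad A_{i+1}(t+1)=A_i(A_{i+1}(t)).
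\]
By induction, each $A_i$ is strictly increasing, $t<A_i(t)\le A_{i+1}(t)$, and every value of $A_{i+1}$ is a value of $A_i$. Put $\alpha_i(n)=\min\{\,t\mid A_i(t)\ge n\,\}$. Thus $\alpha_1=\log^*$ and $\alpha_2=\log^{**}$. We define
\[
 \lambda_0(n)=\log(n+2),\quad
 \lambda_i(n)=\log(\alpha_i(n)+2)\quad(i\ge1).
\]
If $j>i$ and $n\le A_j(t)$, then $A_i(n)\le A_{j-1}(A_j(t))=A_j(t+1)$. Hence
\begin{equation}\label{shift}
 \alpha_j(A_i(n))\le\alpha_j(n)+1\qquad(j>i).
\end{equation}
Since $n\le A_r(\alpha_r(n))$, this gives $\alpha_{r+1}(n)\le\log^*\alpha_r(n)+1$. Therefore, for all $r\in\N$ and $\epsilon>0$,
\begin{equation}\label{slow}
 \alpha_{r+1}(n)=O(\lambda_r(n)^{\epsilon}).
\end{equation}

\section{The Construction of Lists}\label{upper}

This section is devoted to the upper bound, Theorem~\ref{construct}. Its proof uses the following lemma, a variant of the random graph construction in \cite[Lemma 3.6]{BMVZ}.

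\begin{lemma}\label{disperser}
Given $d\in\N^+$, a nonempty finite set $S$ of strings, and a string $s$, one can compute a set $\Gamma_{d,S}(s)\subset S$ in such a way that the following hold:
\begin{enumerate}
\item $\#\Gamma_{d,S}(s)\le 2^d(2^d+2)(\abs{s}+1)$.
\item If $G\subset S$ and $\#G\ge2^{-d}\#S$, then $\Gamma_{d,S}(s)\cap G=\emptyset$ for at most $2^{-d}\#S$ strings $s$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $\abs{s}\ge\#S$, put $\Gamma_{d,S}(s)=S$. For each of the finitely many other $s$, draw $2^d(2^d+2)(\abs{s}+1)$ elements of $S$ uniformly and independently. Fix $G$ as in (ii). The elements drawn for $s$ all miss $G$ with probability at most $2^{-(2^d+2)(\abs{s}+1)}$. The sum of these probabilities over $s$ is less than $2^{-2^d}$. By independence, the probability that at least $t$ strings miss $G$ is at most $2^{-2^dt}$. For $t=\lfloor2^{-d}\#S\rfloor+1$ this is less than $2^{-\#S}$. Hence some outcome satisfies (ii) for all $G$, and we take the first one found by exhaustive search.
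\end{IEEEproof}

\begin{theorem}\label{construct}
For every $r\in\N^+$, there exist an optimal prefix-free machine $V$ and a list encoder $L$ for $V$ of size
\[
 O\bigl(n^2\lambda_0(n)\cdots\lambda_{r-1}(n)\,\alpha_r(n)^2\bigr)
\]
such that $V^{-1}(s)\subset L(s)$ for every $s$.
\end{theorem}

\begin{IEEEproof}
Put $\varepsilon=2^{-5(r+1)}$, and fix a power of two $b$ so large that
\begin{equation}\label{bigb}
 (2r+1)\bigl(6+3\log b+5(r+1)\bigr)\le b .
\end{equation}
In particular $2^{-b}\le\varepsilon$. In Steps 1--3 we define the lists, without running $U$. In Steps 4--6 we define the machine.

\textit{Step 1: A forest of lengths.}
The \textit{nodes of level $0$} are the integers $k>b$, and the \textit{index} of the node $k$ is $k$. Put $\kappa(k)=\lceil k/b\rceil\ge2$. For $1\le i\le r$ and $t\ge1$, the \textit{node of level $i$ and index $t$} is the finite set
\[
 \{\,k>b\mid\alpha_i(\kappa(k))=t\,\}.
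\]
Since the values of $A_{i+1}$ are values of $A_i$, these partitions are nested. We obtain a forest whose roots are the nodes of level $r$. We write $t(v)$ for the index of a node $v$.

For a node $v$ of positive level, let $T(v)$ be the largest index among $v$ and its children, and put $w(v)=\lceil\log(T(v)^3/\varepsilon)\rceil$. Define $h(v)=w(v)$ for a root $v$, and $h(v')=h(v)+2w(v)$ whenever $v'$ is a child of $v$. We claim that
\begin{equation}\label{header}
 h(k)\le k\qquad(k>b).
\end{equation}
Indeed, suppose that $k$ and $k'$ belong to the node of level $i\ge1$ and index $t$. Then
\[
 \kappa(k')\le A_i(t)=A_{i-1}(A_i(t-1))\le A_{i-1}(\kappa(k)).
\]
For $i=1$ this gives $k'\le b2^{\kappa(k)}$, and for $i>1$ it gives $\alpha_{i-1}(\kappa(k'))\le\kappa(k)$. Also $t\le\kappa(k)$. Thus $T(v)\le b2^{\kappa(k)}$ for every ancestor $v$ of $k$, and
\[
 h(k)\le(2r+1)\bigl(3\kappa(k)+3\log b+5(r+1)\bigr).
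\]
Since $\kappa(k)<2k/b$ and $1<k/b$, \eqref{header} follows from \eqref{bigb}.

\textit{Step 2: Slots and sites.}
A \textit{slot} of $v$ is a pair $(v,\sigma)$, where $\sigma$ is dyadic and $\sigma\ge\varepsilon/t(v)^2$. We call $\sigma$ its \textit{size}. The node $v$ has at most $1+\log(t(v)^2/\varepsilon)\le t(v)^2/\varepsilon$ slots.

Let $v$ have positive level. Its children have at most $2^{w(v)}$ slots altogether, each of size at least $2^{-w(v)}$. Assign to these slots $\xi$ distinct elements $e_\xi$ of the field with $2^{w(v)}$ elements. Read the bits $h(v)+1,\dots,h(v)+2w(v)$ of an infinite sequence as a pair $(y,z)$ of field elements. Under $\mu$, the variables $y+e_\xi z$ are uniform and pairwise independent. For such a slot $\xi$ of size $\sigma$ and a dyadic $\gamma\ge4\sigma$, let $B(\xi,\gamma)$ be the event that $y+e_\xi z$ is among the first $(2\sigma/\gamma)2^{w(v)}$ field elements. This number is an integer, so $\mu(B(\xi,\gamma))=2\sigma/\gamma$.

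We define the \textit{sites} of a slot from the roots downward. The sites of a root slot of size $\sigma$ are the cylinders of measure $\sigma$. If $v'$ is a child of $v$, the sites of $\xi=(v',\sigma)$ are the sets $S\cap B(\xi,\gamma)$, where $(v,\gamma)$ is a slot with $\gamma\ge4\sigma$ and $S$ is one of its sites. By induction, a site of a slot $(v,\sigma)$ of level $i$ has measure $2^{r-i}\sigma$ and depends only on the first $h(v)$ bits.

The slots of a root $v$ have at most $2t(v)^2/\varepsilon$ sites altogether. Passing to a child multiplies the number of sites by at most the number of slots of that child. Hence the slots of the node $k$ have
\begin{equation}\label{sites}
 O\bigl(\lambda_0(k)\cdots\lambda_{r-1}(k)\,\alpha_r(k)^2\bigr)
\end{equation}
sites altogether. By \eqref{header}, we may regard these sites as subsets of $\{0,1\}^k$.

\textit{Step 3: The lists.}
For $d>r$, let $L_d(s)$ be the union of the sets $\Gamma_{d,S}(s)$, where $S$ runs over the sites of the slots of all $k$ with $b<k\le2\abs{s}+c_0+b+1$. The function $L_d$ is total recursive. For fixed $d$ it has the required size, by \eqref{sites} and Lemma~\ref{disperser}.

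\textit{Step 4: Opening slots.}
Enumerate without repetition the pairs $(s,k)$ such that $k=\abs{p}+b+1$ for some $p$ with $U(p)=s$ and $\abs{p}\le2\abs{s}+c_0$. We call them \textit{requests}. The pair $(s,H(s)+b+1)$ is a request for every $s$. Each request $(s,k)$ makes a \textit{demand} of size $2^{-k}$ on the node $k$. These demands have total size at most $\varepsilon$.

A node $v$ handles a demand as follows. It places the demand in its most recently opened slot $(v,\gamma)$, provided that there is one and that the total size of the demands placed there stays at most $\gamma/4$. Otherwise it opens a slot $(v,\gamma)$ and places the demand there. Here $\gamma$ is the least integer power of two with
\[
 \gamma\ge\max\{4D_v,\ \varepsilon/t(v)^2\},
\]
where $D_v$ is the total size of the demands on $v$ so far, including the present one. If $v$ is not a root, the new slot is in turn a demand of size $\gamma$ on the parent of $v$.

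The successive slots opened by $v$ have strictly increasing sizes. Hence, at any time, their total size is at most $16D_v+4\varepsilon/t(v)^2$. Let $\Sigma_i$ be the total size of the slots opened at level $i$, and let $\Sigma_{-1}=\varepsilon$. Nodes of one level have distinct indices, so $\Sigma_i\le16\Sigma_{i-1}+8\varepsilon$. It follows that
\begin{equation}\label{total}
 \Sigma_i\le32^{i+1}\varepsilon\le1\qquad(0\le i\le r).
\end{equation}
In particular, the rule never calls for a size greater than $1$.

\textit{Step 5: Assigning regions.}
When a slot $(v,\sigma)$ is opened, we give it one of its sites $S$ and a \textit{region} $G\subset S$. The region will depend only on the first $h(v)$ bits and will satisfy $\mu(G)\ge\sigma$. Regions of the same level will be disjoint. Slots opened by the same request are treated from the highest level downward.

For a root slot, we obtain a cylinder $G=S$ from Theorem~\ref{KC}, which applies by \eqref{total}. Suppose next that $\xi=(v',\sigma)$ has been placed in a slot $(v,\gamma)$ with site $S$ and region $G$. We give $\xi$ the site $S\cap B(\xi,\gamma)$ and the region
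\[
 G\cap\Bigl(B(\xi,\gamma)\setminus\bigcup_{\xi'}B(\xi',\gamma)\Bigr),
\]
where $\xi'$ runs over the slots placed in $(v,\gamma)$ earlier. Their sizes sum to at most $\gamma/4$, so $\sum_{\xi'}\mu(B(\xi',\gamma))\le1/2$. By pairwise independence, the set in parentheses has measure at least $\sigma/\gamma$. It is independent of $G$, since it depends on different bits. Hence the new region has measure at least $\sigma$. It is disjoint from the earlier regions of its level by construction and induction.

\textit{Step 6: The machine.}
Suppose that a request $(s,k)$ is placed in a slot $(k,\sigma)$ with site $S$ and region $G$, both regarded as subsets of $\{0,1\}^k$. If $\Gamma_{d,S}(s)\cap G$ contains a string not used before, we take the first such string $p$ and set $V_d(p)=s$. Otherwise we \textit{reject} the request. The regions of level $0$ are disjoint, so $V_d$ is a prefix-free machine. Clearly $V_d^{-1}(s)\subset L_d(s)$.

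At most $\sigma2^k/4$ requests are placed in the above slot. Therefore at least $\sigma2^k/2=2^{-r-1}\#S$ elements of $G$ are never used. If $(s,k)$ is rejected in this slot, then $\Gamma_{d,S}(s)$ misses all of them. By Lemma~\ref{disperser}, the slot rejects at most $2^{-d}\#S=2^{r-d}\sigma2^k$ requests. By \eqref{total}, the sum of $2^{-k}$ over all requests rejected by $V_d$ is at most $2^{r-d}$.

Consider the pairs $(s,k-j)$ such that $j\ge1$ and $(s,k)$ is rejected by $V_{r+2j}$. The construction is uniform in $d$, so these pairs are recursively enumerable. Their Kraft sum is at most $\sum_{j\ge1}2^j2^{-2j}=1$. By Theorem~\ref{KC}, they satisfy $H(s)\le k-j+c_1$ with one constant $c_1$. Fix $j>c_1+b+1$ and $d=r+2j$. Then $V_d$ rejects no request of the form $(s,H(s)+b+1)$. Thus $V=V_d$ and $L=L_d$ are as required.
\end{IEEEproof}

\section{The Fragmentation of the Code Space}\label{frag}

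Throughout this section, $L$ is a list encoder for a prefix-free machine $V$. We consider a game between a \textit{challenger} and a \textit{responder}. In each move the challenger makes a request $(s,k)\in\X\times\N$, at \textit{cost} $2^{-k}$, where $s$ has not been requested before. The responder must answer with a string $p\in L(s)$ of length at most $k$ which is incomparable with all earlier answers. If there is no such string, the challenger wins. The following lemma adapts the argument of \cite[Theorem 2.4]{BMVZ}.

\begin{lemma}\label{game}
There is $c\in\N$ such that the challenger has no strategy which always wins in finitely many moves at total cost at most $2^{-c}$.
\end{lemma}

\begin{IEEEproof}
Suppose otherwise. Since the lists are finite, a winning strategy is a finite tree. Hence, given $j\ge1$, we can find by search a winning strategy of cost at most $2^{-2j}$. Play it against the responder who, on the request $(s,k)$, waits until an element of $L(s)\cap S_V(k,s)$ is found and answers with it. These answers are legal because $\Dom V$ is prefix-free. So in each of these plays some request is never answered.

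The pairs $(s,k-j)$, where $(s,k)$ is requested in the $j$th play, are recursively enumerable and have Kraft sum at most $1$. Thus $H(s)\le k-j+c_1$ for all of them. Since $L$ is a list encoder, every request of the $j$th play is answered when $j$ is large. This is a contradiction.
\end{IEEEproof}

For a finite set $P$ of strings and $a\in\N$, let $Z_a(P)$ be the union of the cylinders of depth $a$ which meet $\bigcup_{p\in P}[p]$. This set grows when $P$ grows or $a$ decreases. Moreover,
\begin{equation}\label{shadow}
 [q]\cap Z_a(P)=\emptyset
\end{equation}
whenever $\abs{q}\le a$ and $q$ is incomparable with all elements of $P$. The challenger will proceed from long codewords to short ones, trying to make these sets large at small cost. The idea of exploiting space spoiled at a coarser scale goes back to the allocation game of G\'acs~\cite{G83}.

For the rest of the section we fix $w\in\N^+$ and put $\theta=2^{-w}$. We also fix a family of pairwise disjoint sets of strings, called \textit{pools}. Each pool has $2^n$ elements for some $n$, its \textit{rank}. The challenger will observe the convention that a string in a pool of rank $n$ is requested only with $k\le n/2$. A \textit{position} is a finite play which observes this convention and in which all requests have been answered. In any position, at most $2^{n/2}$ strings of a pool of rank $n$ have been requested, because their answers are incomparable.

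For a step function $f$ and a dyadic $\delta$, define the measure
\[
 \Phi_{f,\delta}(Y)=\int_Y\bigl(\min\{\delta f,1\}+\theta\bigr).
\]

\begin{definition}[profile]
Let $a<b$ be natural numbers and let $\tau,\eta>0$. A step function $f$ is a \textit{profile} with \textit{range} $[a,b]$, \textit{floor} $\tau$, and \textit{strength} $\eta$ if the following holds for every dyadic $\delta\ge\tau$ and every position. The challenger can continue for finitely many moves, observing the convention and spending at most $\delta$, so as either to win or to reach a position with
\[
 \Phi_{f,\delta}\bigl(Z_a(P')\setminus Z_b(P)\bigr)\ge\eta\delta .
\]
Here $P$ and $P'$ are the sets of all answers in the initial and in the final position. We call $Z_a(P')\setminus Z_b(P)$ the \textit{trace} of the continuation.
\hfill\IEEEQED
\end{definition}

Informally, the responder must either spoil much more space than the challenger pays for, or spoil space on which $f$ is large. The important point is that a single $f$ serves all budgets $\delta$. A profile remains a profile if its range is widened or its floor is raised. We say that ranges are \textit{non-overlapping} if their interiors are disjoint.

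\begin{lemma}\label{finish}
Let $c$ be as in Lemma~\ref{game}, and suppose that $\theta\le\eta2^{-c-1}$. Then every profile with floor $2^{-c}$ and strength $\eta$ has mass at least $\eta/2$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be such a profile with $\norm{f}<\eta/2$, and put $\delta=2^{-c}$. Then $\Phi_{f,\delta}(Y)\le\delta\norm{f}+\theta<\eta\delta$ for every $Y$. Hence the challenger wins from the empty position at cost at most $\delta$, contrary to Lemma~\ref{game}.
\end{IEEEproof}

To obtain profiles from short lists, we need many strings whose usable candidates lie in one small set, whichever part of the space the responder decides to use. The next lemma provides such a set. The counting in its proof is modeled on that used for spread families by Alweiss, Lovett, Wu, and Zhang~\cite{ALWZ}.

\begin{lemma}\label{trap}
Let $X\ne\emptyset$ and $W$ be finite sets, and for each $x\in X$ let $J(x)\subset W$ have at most $\ell$ elements. Let $d>0$ and $m\in\N^+$. Let $\mathcal{R}$ be a family of at most $2^m$ subsets of $W$ such that, for each $R\in\mathcal{R}$, at least half of all $x\in X$ satisfy $\#(J(x)\cap R)\le d$. Then there is $F\subset W$ such that, for every $R\in\mathcal{R}$,
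\begin{enumerate}
\item $\#(F\cap R)\le2\theta\,\#R+6m(\ell+1)$, and
\item $J(x)\cap R\subset F$ for more than $\theta^d\#X/4$ elements $x\in X$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $F_0$ contain each element of $W$ with probability $\theta$, and let $x_1,\dots,x_{6m}$ be uniform in $X$, all choices being independent. Put $F=F_0\cup\bigcup_iJ(x_i)$, and fix $R\in\mathcal{R}$.

The expectation of $2^{\#(F_0\cap R)}$ is $(1+\theta)^{\#R}\le2^{2\theta\#R}$. By Markov's inequality, (i) fails with probability at most $2^{-6m}$.

Call $G\subset W$ \textit{poor} if $J(x)\cap R\subset G$ for at most $\theta^d\#X/4$ elements $x$. Let $E(x)=J(x)\cap R$ if this set has at most $d$ elements, and let $E(x)=\emptyset$ otherwise. For poor $G$,
\begin{equation}\label{poor}
 \frac1{\#X}\sum_{x\,:\,E(x)\subset G}\theta^{-\#E(x)}
 \le\theta^{-d}\cdot\frac{\theta^d}4+\frac12=\frac34 .
\end{equation}
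For fixed sets $E\subset G\subset W$, we have
\[
 \Pr[F_0\cup E=G]=\theta^{-\#E}\Pr[F_0=G].
\]
Apply this with $E=\bigcup_iE(x_i)$, use $\#E\le\sum_i\#E(x_i)$, and average over $x_1,\dots,x_{6m}$. By \eqref{poor}, every poor $G$ satisfies
\[
 \Pr\Bigl[F_0\cup\bigcup_iE(x_i)=G\Bigr]\le(3/4)^{6m}\Pr[F_0=G].
\]
If $F$ is poor, so is its subset $F_0\cup\bigcup_iE(x_i)$. Summing over $G$, we see that (ii) fails with probability at most $(3/4)^{6m}$.

Since $2^{-6m}+(3/4)^{6m}<2^{-m}$, some outcome satisfies (i) and (ii) for all $R\in\mathcal{R}$.
\end{IEEEproof}

\begin{lemma}\label{base}
Let $n$ be sufficiently large, and let $X$ be a pool of rank $n$ such that $\#L(s)\le\ell\le n^3$ for all $s\in X$. Then there are at least $\sqrt n$ profiles with floor $1/n$, strength $1/8$, and mass at most $32w^2\ell/n^2$, whose ranges are non-overlapping and contained in $[n/5,n/2]$.
\end{lemma}

\begin{IEEEproof}
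Let $\pi(p)$ be the fraction of all $s\in X$ for which $p\in L(s)$. Then $\sum_p\pi(p)\le\ell$. Put $d=n/(4w)$ and $\Delta=5\lceil\log n\rceil$. For each integer $k\in(n/4,n/2]$, let
\begin{align*}
 W_k&=\{\,p\in\X\mid k-w<\abs{p}\le k\,\},\\
 f_k&=\frac1d\sum_{p\in W_k}\pi(p)2^{\abs{p}}\one_{[p]} .
\end{align*}
Each string belongs to at most $w$ of the sets $W_k$, so $\sum_k\norm{f_k}\le4w^2\ell/n$. Hence at least $n/8-1$ values of $k$ satisfy $\norm{f_k}\le32w^2\ell/n^2$. Keeping every $\Delta$th of them leaves at least $\sqrt n$ values. It therefore suffices to show that each $f_k$ is a profile with range $[a,k]$, floor $1/n$, and strength $1/8$, where $a=k-\Delta$.

Fix a dyadic $\delta\ge1/n$ and a position with answer set $P$. Write $\Phi=\Phi_{f_k,\delta}$ and $M=\delta2^k$. Then $M$ is an integer and $M\ge n^42^a$. Call a string $p$ \textit{light} if $p\in W_k$ and
\[
 \frac\delta d\sum_{q}\pi(q)2^{\abs{q}}<1,
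\]
where $q$ runs over the prefixes of $p$ in $W_k$, including $p$. By considering the longest light prefix of a sequence, we see that
\begin{equation}\label{light}
 \min\{\delta f_k,1\}\ge\frac\delta d\sum_{p\text{ light}}\pi(p)2^{\abs{p}}\one_{[p]} .
\end{equation}
If $\abs{p}\le k$ and $p$ is not light, then either $\abs{p}\le k-w$, or $\delta f_k\ge1$ on $[p]$. In both cases
\begin{equation}\label{heavy}
 \Phi([p])\ge2^{-k}.
\end{equation}

Call a set $Y$ \textit{small} if $\Phi(Y)<\delta/8$ and $Y=Z\setminus Z_k(P)$ for some union $Z$ of cylinders of depth $a$. There are at most $2^{2^a}$ small sets. Let $R(Y)$ be the set of light $p$ with $[p]\subset Y$. If $Y$ is small, then $\mu(Y)<\delta/(8\theta)$, and so
\begin{equation}\label{Rsize}
 \#R(Y)\le2^{k+1}\mu(Y)<M/(4\theta).
\end{equation}
Also, \eqref{light} gives $\sum_{p\in R(Y)}\pi(p)<d/8$. This sum is the mean of $\#(L(s)\cap R(Y))$ over $s\in X$. Thus Lemma~\ref{trap} applies with $J(s)=L(s)\cap W_k$, $m=2^a$, and $\mathcal{R}=\{R(Y)\mid Y\text{ is small}\}$. Let $F$ be the resulting set.

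The challenger now plays as follows. Let $Y$ be the current trace. If $Y$ is not small, or if $M$ requests have been made, he stops. Otherwise he requests $(s,k)$ for some new $s\in X$ with
\begin{equation}\label{choice}
 L(s)\cap R(Y)\subset F .
\end{equation}
Such an $s$ exists, since more than $\theta^d2^n/4=2^{3n/4-2}$ strings of $X$ satisfy \eqref{choice} and at most $2^{n/2}$ have been requested. The total cost is at most $\delta$.

Suppose that $M$ requests are answered and the final trace $Y'$ is still small. By \eqref{shadow}, the cylinders of the $M$ answers avoid $Z_k(P)$. Hence they are disjoint subsets of $Y'$. We divide the answers $p$ into three classes, where $Y$ denotes the trace just before $p$ was given.

First, $p$ may fail to be light. By \eqref{heavy}, there are fewer than $M/8$ such answers.

Second, $p$ may be light with $[p]\not\subset Y$. Then $p$ strictly enlarges the set $Z_a$ of the current answers. This happens at most $2^a$ times.

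Third, $p$ may belong to $R(Y)$. Then $p\in F\cap R(Y')$, by \eqref{choice} and $Y\subset Y'$. By Lemma~\ref{trap} and \eqref{Rsize}, there are at most $M/2+6\cdot2^a(n^3+1)$ such answers.

Altogether $M\le5M/8+2^a(6n^3+7)$, which contradicts $M\ge n^42^a$ for large $n$. Hence the challenger either wins or reaches a trace $Y'$ with $\Phi(Y')\ge\delta/8$.
\end{IEEEproof}

The next lemma merges $N$ profiles into one and divides the mass by a quantity of order $\log N$. Each factor in our lower bound comes from one application of it.

\begin{lemma}\label{merge}
Let $u\in\N^+$ and $N=2^{6u}$. Let $f_1,\dots,f_N$ be profiles with floor $1/N$, strength $\eta$, and mass at most $m$, where $m\le\eta2^{u-2}$. Suppose that their ranges are non-overlapping and contained in $[u,b]$. Then there is a profile with range $[u,b]$, floor $2^{-u}$, strength $\eta/4$, and mass at most $(w+3)m/u$.
\end{lemma}

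\begin{IEEEproof}
For dyadic $\delta$, let $g_{i,\delta}$ equal $\min\{\delta f_i,1\}$ where $\delta f_i\ge\theta$, and $0$ elsewhere. At every point,
\[
 \sum_{\delta}g_{i,\delta}/\delta\le(w+3)f_i .
\]
Indeed, at most $w+1$ values of $\delta$ satisfy $\theta\le\delta f_i\le1$, and each contributes $f_i$. Those with $\delta f_i>1$ contribute a geometric sum of at most $2f_i$. Hence one of the $u$ values $\delta\in\{2^{-5u-1},\dots,2^{-6u}\}$ has the property that
\[
 f=\frac1{N\delta}\sum_{i=1}^Ng_{i,\delta}
\]
has mass at most $(w+3)m/u$. We fix this $\delta$, write $g_i=g_{i,\delta}$, and show that $f$ is the required profile.

Let $\gamma\ge2^{-u}$ be dyadic, and consider a position with answer set $P$. The integer $\rho=\gamma/\delta$ satisfies $2^{4u}\le\rho\le N$. Let $D$ be the set of sequences outside $Z_b(P)$ at which $\gamma f<1$.

For a cylinder $Q$ of depth $u$, the $N$ numbers $\delta^{-1}\int_{Q\cap D}g_i$ lie in $[0,m]$ and have mean $\int_{Q\cap D}f$. Their average over a uniformly random set of $\rho$ indices has the same mean, and its standard deviation is at most $m/\sqrt\rho\le m2^{-2u}$. There are $2^u$ such cylinders, so some set $I$ of $\rho$ indices satisfies
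\begin{equation}\label{sample}
 \sum_Q\Bigl|\int_{Q\cap D}\Bigl(\frac1\gamma\sum_{i\in I}g_i-f\Bigr)\Bigr|
 \le m2^{-u}\le\frac\eta4 .
\end{equation}

The challenger runs the strategies of the profiles $f_i$ with $i\in I$, each with budget $\delta$, in decreasing order of their ranges. The total cost is at most $\gamma$. Suppose that he does not win. Let $P'$ be the final answer set, put $Y=Z_u(P')\setminus Z_b(P)$, and let $Y_i$ be the trace of the strategy for $f_i$. If the ranges, in the order of play, are $[a_1,b_1],[a_2,b_2],\dotsc$ and the successive answer sets are $P,P_1,P_2,\dotsc$, then
\begin{multline*}
 Z_b(P)\subset Z_{b_1}(P)\subset Z_{a_1}(P_1)\subset Z_{b_2}(P_1)\\
 \subset Z_{a_2}(P_2)\subset\dots\subset Z_u(P').
\end{multline*}
Thus the $Y_i$ are disjoint subsets of $Y$. Since $\min\{\delta f_i,1\}\le g_i+\theta$ and $g_i\le1$, we obtain
\begin{align*}
 \eta\gamma&\le\sum_{i\in I}\int_{Y_i}(g_i+2\theta)\\
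 &\le2\theta\mu(Y)+\mu(Y\setminus D)+\int_{Y\cap D}\sum_{i\in I}g_i .
\end{align*}
The set $Y\cap D=Z_u(P')\cap D$ is a union of sets $Q\cap D$. By \eqref{sample}, the last integral is therefore at most $\int_{Y\cap D}\gamma f+\eta\gamma/4$. The function $\min\{\gamma f,1\}$ equals $\gamma f$ on $Y\cap D$ and equals $1$ on $Y\setminus D$. Consequently
\[
 \eta\gamma\le2\Phi_{f,\gamma}(Y)+\eta\gamma/4,
\]
and so $\Phi_{f,\gamma}(Y)\ge\eta\gamma/4$.
\end{IEEEproof}

\section{The Size of Lists}\label{size}

We now combine the preceding lemmas to show that none of the factors $\lambda_i$ in Theorem~\ref{construct} can be avoided.

\begin{theorem}\label{lower}
Let $r\in\N$. No optimal prefix-free machine has a list encoder of size $O(n^2\lambda_0(n)\cdots\lambda_r(n))$.
\end{theorem}

\begin{IEEEproof}
Suppose that $L$ is such a list encoder. Take $c$ from Lemma~\ref{game}, put $w=c+2r+8$, and use the sets $\{0,1\}^n$ as pools. Put $\eta_i=2^{-5-2i}$ and
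\[
 \Pi_i(u)=\prod_{j=i+1}^r\lambda_j(u)\quad(0\le i\le r),\qquad
 \Pi_{r+1}(u)=\frac1u .
\]
We prove the following claim by induction on $i=0,\dots,r+1$: \textit{for all sufficiently large $u$, there is a profile with range $[u,A_i(A_i(u))]$, floor $2^{-u}$, strength $\eta_i$, and mass $O(\Pi_i(u))$.} The implied constants do not depend on $u$. In each use of Lemma~\ref{merge} below, $m$ is bounded by a polynomial in $u$, so its hypothesis on $m$ holds for large $u$. We write $N=2^{6u}$.

For $i=0$, let $n=2^{12u}$. For large $u$ we have $5u\le n\le A_0(A_0(u))$. By \eqref{shift}, $\lambda_j(n)=O(\lambda_j(u))$ for $j\ge1$. Thus Lemma~\ref{base} gives $N=\sqrt n$ profiles of mass
\[
 O(\lambda_0(n)\cdots\lambda_r(n))=O(u\,\Pi_0(u)).
\]
Lemma~\ref{merge} then yields the claim for $i=0$.

Suppose that the claim holds for some $i\le r$. For $0\le l\le N$, put $u_l=A_{i+1}(N+2l)$. Then $u_0>N\ge6u$ and $u_{l+1}=A_i(A_i(u_l))$. For large $u$ we have $3N\le A_1(u)\le A_{i+1}(u)$, and therefore
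\begin{equation}\label{top}
 u_N\le A_{i+1}(A_{i+1}(u)).
\end{equation}
Apply the induction hypothesis to $u_0,\dots,u_{N-1}$. We obtain $N$ profiles with the non-overlapping ranges $[u_l,u_{l+1}]$, floor $1/N$, strength $\eta_i$, and masses $O(\Pi_i(u_l))$. Now $\lambda_{i+1}(u_l)\le\log(3N+2)=O(u)$. For $j\ge i+2$, \eqref{shift} and \eqref{top} give $\lambda_j(u_l)=O(\lambda_j(u))$. Hence, uniformly in $l$,
\[
 \Pi_i(u_l)=O(u\,\Pi_{i+1}(u)).
\]
This is also true for $i=r$, where $\Pi_r(u_l)=1=u\,\Pi_{r+1}(u)$. Lemma~\ref{merge} now yields the claim for $i+1$.

For $i=r+1$, the claim gives profiles of strength $\eta_{r+1}$ whose floors and masses tend to $0$. Since $\theta=\eta_{r+1}2^{-c-1}$, this contradicts Lemma~\ref{finish}.
\end{IEEEproof}

A prefix-free machine $W$ is \textit{universal by adjunction} if, for each prefix-free machine $V$, there is a string $q$ such that $W(qp)=V(p)$ for all $p$. The usual construction of an optimal prefix-free machine has this property. Our main result is as follows.

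\begin{theorem}\label{main}
Let $r\in\N$, let $\beta$ be a real, and put
\[
 g(n)=n^2\lambda_0(n)\cdots\lambda_{r-1}(n)\,\lambda_r(n)^\beta .
\]
Then the following conditions are equivalent:
\begin{enumerate}
\item $\beta>1$.
\item Some optimal prefix-free machine $V$ has a list encoder $L$ of size $O(g)$ with $V^{-1}(s)\subset L(s)$ for all $s$.
\item Every prefix-free machine which is universal by adjunction has a list encoder of size $O(g)$.
\item Some optimal prefix-free machine has a list encoder of size $O(g)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $\beta>1$, then $\alpha_{r+1}(n)^2=O(\lambda_r(n)^{\beta-1})$ by \eqref{slow}. Thus Theorem~\ref{construct}, applied with $r+1$, shows that (i) implies (ii). We obtain (iii) from (ii) by writing the string $q$ associated with $V$ in front of each element of each list. Clearly (iii) implies (iv). Finally, (iv) implies (i) by Theorem~\ref{lower}.
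\end{IEEEproof}

Theorem~\ref{lower} produces long lists only for infinitely many strings. The next theorem shows that a slightly weaker bound holds for almost all strings of every large length.

\begin{theorem}\label{almostall}
Let $L$ be a list encoder for an optimal prefix-free machine, and let $K,\epsilon>0$. Then, for all sufficiently large $n$,
\[
 \#\{\,s\in\{0,1\}^n\mid\#L(s)\le Kn^2\log n\,\}<2^{\epsilon n}.
\]
\end{theorem}

\begin{IEEEproof}
Suppose that the inequality fails for infinitely many $n$. For each such $n$, choose a pool of rank $n'=\lfloor\epsilon n\rfloor$ inside the displayed set. Take $c$ from Lemma~\ref{game} and put $w=c+8$.

For each large pool, apply Lemma~\ref{base}, and then Lemma~\ref{merge} with $u=\lfloor(\log n')/12\rfloor$. The masses supplied by Lemma~\ref{base} are $O(u)$. We therefore obtain a profile with range $[u,n']$, floor $2^{-u}$, strength $2^{-5}$, and mass at most a constant $m$ independent of $n$.

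Now let $u'$ be large. Since $u\to\infty$ with $n$, we can choose $2^{6u'}$ of these profiles which have $u\ge6u'$ and non-overlapping ranges. Lemma~\ref{merge} turns them into a profile with floor $2^{-u'}$, strength $2^{-7}$, and mass at most $(w+3)m/u'$. For large $u'$ this contradicts Lemma~\ref{finish}.
\end{IEEEproof}

Lastly, the bound of Theorem~\ref{count} on the distribution of codewords implies that random bits do not help. The argument is the one used for plain machines in \cite[Theorem 5.1]{BZ}.

\begin{corollary}\label{random}
Let $r$, $\beta$, and $g$ be as in Theorem~\ref{main}. Then $\beta>1$ if and only if there exist a prefix-free machine $V$, a constant $c\in\N$, and a probabilistic algorithm with the following properties. On every input $s$, it halts with probability $1$ and prints a list of $O(g(\abs{s}))$ strings, and with probability at least $1/2$ this list meets $S_V(H(s)+c,s)$.
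\end{corollary}

\begin{IEEEproof}
If $\beta>1$, Theorem~\ref{main} gives a deterministic algorithm. Conversely, suppose that such $V$, $c$, and algorithm exist. Since $H(s)\le H(k,s)+O(1)$, Theorem~\ref{count} gives $C\in\N^+$ with $\#S_V(H(s)+c,s)\le C$ for all $s$. Hence some element of this set is printed with probability at least $1/(2C)$.

Given $s$, simulate the algorithm until halting computations of total probability at least $1-1/(4C)$ have been found. Let $L(s)$ consist of the strings which these computations print with total probability at least $1/(4C)$. Then $L(s)$ contains the above element, and $\#L(s)$ is at most $4C$ times the largest size of a printed list. Thus $L$ is a list encoder for $V$ of size $O(g)$, and $\beta>1$ by Theorem~\ref{main}.
\end{IEEEproof}

\end{document}
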